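\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Almost Global Stabilization of Equal-Cluster Circular Formations of Identical Agents With Second-Order Rotational Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $N=Mn$ identical unit-speed agents, with $M,n\ge2$, that must circle a given center in $M$ equally spaced clusters of $n$ agents each. No agent is assigned to a cluster in advance. The standard feedback uses $M-1$ repulsive harmonics of the relative headings and one attractive harmonic. Under all-to-all communication, we prove that it reaches the formation exponentially from almost every initial state if the attractive gain is below an explicit constant divided by $N$. The repulsive gains may be any nonincreasing positive sequence, or any positive sequence if $n$ is large enough. The order $1/N$ is optimal, and for $M=2$ we find the exact threshold. On connected bipartite graphs with $M\ge3$, the same feedback fails on an open set of initial states for all gains. With $M$ complex auxiliary variables per agent and the same gain conditions, we recover almost global convergence on every connected undirected graph.
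\end{abstract}

\section{Introduction}
Vehicles that patrol a circular orbit may have to divide into equal teams spread evenly around it. An arrangement of $N$ headings in $M$ equally spaced clusters of equal size is called an $(M,N)$-pattern. When all agents run the same controller, the dynamics must decide which agent joins which cluster. This paper asks when they do so correctly from almost every initial state.

Sepulchre, Paley and Leonard \cite{SPL07} introduced a potential, built from $M$ harmonics of the headings, whose global minima are the $(M,N)$-patterns; see also \cite{PLS05}. They proved local exponential stability and noted that their Lyapunov functions suggest almost global convergence. Limited communication is treated in \cite{SPL08,SSS07}, where auxiliary consensus variables give almost global synchronization and balancing. Jain and Ghose \cite{JG16} carried the harmonic design over to second-order rotational dynamics. Their Theorem~5 asserts convergence to an $(M,N)$-pattern on every connected circulant graph, for all gains of the right signs. Its proof uses the invariance principle, which yields convergence to the critical set of the potential but does not exclude other local minima. We show below that the assertion can fail on open sets of initial states, even for the complete graph.

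Clusters have also been studied for globally coupled phase oscillators. Linear stability of equal clusters is analyzed in \cite{Okuda93}, and coupling functions that make chosen clusters locally stable are designed in \cite{Kori08,KK09,OMA09}. With a single attractive harmonic, the cluster sizes depend on the initial phases \cite{GP19}. Almost global results exist for synchronization \cite{SS09,PRY25} and for the family of twisted states on a ring \cite{BO26}. We know of no earlier almost global result for $(M,N)$-patterns with $1<M<N$ under the harmonic design, even for first-order phase dynamics.

The main contribution of this paper is such a result. Let $1<M<N$, and suppose that the repulsive gains are positive and nonincreasing, or that they are positive and $N/M$ exceeds an explicit bound. On the complete graph, the control law of \cite{JG16} then converges almost globally to an $(M,N)$-pattern whenever its attractive gain $\varepsilon$ satisfies $0<N\varepsilon<\beta_*$ (Theorem~\ref{thm:main}). The constant $\beta_*$ is explicit and independent of $N$. A bound of order $1/N$ on $\varepsilon$ is necessary, and $\beta_*$ is the exact threshold for $M=2$ (Theorem~\ref{thm:sharp}). For $M\ge3$ our $\beta_*$ is very conservative. Under the same gain conditions, a dynamic version of the law, in which neighbors exchange auxiliary variables, works on every connected undirected graph (Theorem~\ref{thm:graph}).

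Several of our tools are classical. The identity in Lemma~\ref{lem:id} is the action of the drift of Dyson's circular Brownian motion \cite{Dyson62} on power sums. We combine it with the positivity of Toeplitz moment matrices and of the Fej\'er kernel. Convergence of trajectories follows the method of \cite{HJ98}, and saddles are discarded as in \cite{PP17}. The use of auxiliary variables comes from \cite{SPL08,SSS07,FYL06}.

Section II states the problem. Section III determines the second-order critical points of the phase potential, and Section IV relates critical points to the motion of the agents. Section V treats the complete graph, Section VI treats limited communication, and Section VII concludes.

\section{System Description and Problem Statement}

\subsection{Agent Model}
Agent $k$ has position $r_k\in\mathbb C$, heading (or phase) $\theta_k\in\mathbb S^1$ and angular velocity $\omega_k\in\mathbb R$, with
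\begin{equation}\label{model}
\dot r_k=e^{i\theta_k},\qquad \dot\theta_k=\omega_k,\qquad \dot\omega_k=u_k,\qquad k=1,\dots,N .
\end{equation}
All agents know the desired center $c_d$ and angular velocity $\Omega>0$. The desired radius is $\rho=1/\Omega$. Define
\begin{equation}\label{errors}
e_k=(r_k-c_d)e^{-i\theta_k}+i\rho,\qquad \psi_k=\theta_k-\Omega t,\qquad \nu_k=\omega_k-\Omega .
\end{equation}
A trajectory \emph{converges to a circular formation with phases} $\psi^*\in\mathbb T^N$ if $(e,\psi,\nu)\to(0,\psi^*,0)$. The constants in an exponential rate of convergence may depend on the trajectory.

\subsection{Notations}
Throughout, $N=Mn$ with integers $M,n\ge2$, and $\langle z,z'\rangle=\re(\bar zz')$. For $\theta\in\mathbb T^N$, $v\in\mathbb R^N$ and $m\in\mathbb Z$, put
\[
P_m=\sum_{k=1}^Ne^{im\theta_k},\qquad \hat v_m=\sum_{k=1}^Nv_ke^{im\theta_k},\qquad \sigma^2=\sum_{m=1}^{M-1}|P_m|^2 .
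\]
The arrangement $\theta$ is an $(M,N)$-pattern exactly when $\sigma=0$ and $|P_M|=N$. The \emph{multiplicity} $\mu_k$ is the number of indices $j$ with $\theta_j=\theta_k$. A \emph{second-order critical point} of a function is a critical point with positive semidefinite Hessian. ``Almost every'' and ``null'' refer to Lebesgue measure. The letter $C$ denotes positive constants that may change from line to line.

\subsection{Communication Topology and Problem Statement}
Communication is described by a fixed undirected graph $\mathcal G$, with neighbor sets $\mathcal N_k$ and Laplacian $\mathcal L$. If $\mathcal G$ is connected, $\mathcal L$ is positive definite on the vectors with zero sum. For arbitrary $\gamma,\kappa>0$, let
\[
u_k^0=-\gamma(\omega_k-\Omega)+\kappa\langle r_k-c_d,e^{i\theta_k}\rangle .
\]
For positive gains $b_1,\dots,b_{M-1},\varepsilon$, consider the control law
\begin{equation}\label{law}
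u_k=u_k^0+\sum_{j\in\mathcal N_k}\Big(\sum_{m=1}^{M-1}b_m\sin m(\theta_k-\theta_j)-\varepsilon\sin M(\theta_k-\theta_j)\Big).
\end{equation}
The law of \cite[Theorem~5]{JG16} has this form, with $b_m$ and $\varepsilon$ positive multiples of the gains called $K_m$ and $-K_M$ there. The problem is to find gains for which almost every trajectory converges to a circular formation whose phases form an $(M,N)$-pattern.

Write $b=\min_mb_m$ and $B=\max_mb_m/b$. Our condition on the repulsive gains is
\begin{equation}\tag{G}\label{G}
b_1\ge b_2\ge\dots\ge b_{M-1}\qquad\text{or}\qquad n\ge4B^{3/2}M^2 .
\end{equation}
It holds for every $n\ge2$ when $b_m$ is constant or proportional to $1/m$, and it always holds when $M=2$. The attractive gain will be compared with
\begin{equation}\label{betastar}
\beta_*=b_1\quad(M=2),\qquad\qquad \beta_*=\frac{b}{10^9B^4M^{14}}\quad(M\ge3).
\end{equation}

\section{Control Design}
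We first study a potential in which the $M$th harmonic enters linearly. It will serve for both the complete graph and general graphs.

\subsection{Phase Potential}
For $\zeta\in\mathbb C$, let
\begin{equation}\label{E}
E_\zeta(\theta)=\sum_{m=1}^{M-1}\frac{b_m}{2m}|P_m|^2-\frac1M\langle\zeta,P_M\rangle .
\end{equation}
To a given $\theta$ we attach the trigonometric polynomial
\begin{equation}\label{f}
f(\phi)=\sum_{m=1}^{M-1}\frac{b_m}{m}\langle P_m,e^{im\phi}\rangle-\frac1M\langle\zeta,e^{iM\phi}\rangle .
\end{equation}
Differentiation gives
\begin{equation}\label{hess}
\frac{\partial E_\zeta}{\partial\theta_k}=f'(\theta_k),\qquad
v^T\nabla^2E_\zeta\,v=\sum_kf''(\theta_k)v_k^2+\sum_{m=1}^{M-1}mb_m|\hat v_m|^2 .
\end{equation}
The next two lemmas hold for any number $L$ of harmonics.

\begin{lem}\label{lem:id}
Let $f(\phi)=\sum_{m=1}^Lm^{-1}\langle c_m,e^{im\phi}\rangle$ with $c_m\in\mathbb C$. Define
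\[
h(\phi,\phi')=\big(f'(\phi)-f'(\phi')\big)\cot\frac{\phi-\phi'}2,\qquad h(\phi,\phi)=2f''(\phi).
\]
Then, for every $\theta\in\mathbb T^N$,
\begin{equation}\label{id1}
\sum_{j<k}h(\theta_j,\theta_k)=-\sum_{m=1}^L\Big\langle c_m,(N-m)P_m+\sum_{l=1}^{m-1}P_lP_{m-l}\Big\rangle .
\end{equation}
If $f'(\theta_k)=0$ for all $k$, then for every real $\lambda$,
\begin{equation}\label{id2}
\sum_k(\lambda-\mu_k)f''(\theta_k)=\sum_{m=1}^L\Big\langle c_m,(N-\lambda m)P_m+\sum_{l=1}^{m-1}P_lP_{m-l}\Big\rangle .
\end{equation}
\end{lem}

\begin{IEEEproof}
With $z=e^{i\phi}$ and $w=e^{i\phi'}$, the cotangent equals $i(z+w)/(z-w)$. Hence
\[
h(\phi,\phi')=-\sum_m\Big\langle c_m,z^m+w^m+2\sum_{l=1}^{m-1}z^lw^{m-l}\Big\rangle ,
\]
also when $z=w$. Sum over all ordered pairs of agents, remove the diagonal and divide by two. This gives \eqref{id1}.

If $f'$ vanishes at all phases, only pairs with equal phases contribute, and the left side of \eqref{id1} is $\sum_k(\mu_k-1)f''(\theta_k)$. Since $\sum_kf''(\theta_k)=-\sum_mm\langle c_m,P_m\rangle$, we obtain \eqref{id2}.
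\end{IEEEproof}

When $c_m=b_mP_m$, these identities contain the cubic term
\begin{equation}\label{T}
T=\sum_{m=1}^Lb_m\Big\langle P_m,\sum_{l=1}^{m-1}P_lP_{m-l}\Big\rangle .
\end{equation}

\begin{lem}\label{lem:pos}
If $b_1\ge\dots\ge b_L\ge0$, then $T\ge-\frac N2\sum_{m=1}^Lb_m|P_m|^2$.
\end{lem}

\begin{IEEEproof}
For $1\le J\le L$,
\[
0\le\sum_k\Big|\sum_{m=1}^J\bar P_me^{im\theta_k}\Big|^2
=N\sum_{m=1}^J|P_m|^2+2\sum_{m=1}^J\Big\langle P_m,\sum_{l=1}^{m-1}P_lP_{m-l}\Big\rangle .
\]
Multiply by $b_J-b_{J+1}\ge0$, where $b_{L+1}=0$, and sum over $J$.
\end{IEEEproof}

\subsection{Achieving Nearly Balanced Phases}
For the rest of this section, $\theta$ is a second-order critical point of $E_\zeta$, $f$ is given by \eqref{f}, and $T$ is \eqref{T} with $L=M-1$. After a common rotation of the phases we may assume $\zeta=\beta\ge0$. Put $\tau=\beta/b$.

\begin{lem}\label{lem:count}
Suppose that $f$ is not constant.
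\begin{enumerate}
\item[(a)] If $f''(\theta_k)<0$, then $\mu_k=1$.
\item[(b)] At most $M$ distinct occupied phases have $f''\ge0$, and at most $M$ have $f''<0$.
\item[(c)] If $\beta>0$, fewer than $2M$ distinct phases are occupied, and $\mu_j\ge n$ for some $j$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) If $\theta_j=\theta_k$ with $j\ne k$, take $v_j=1$, $v_k=-1$ and all other entries zero in \eqref{hess}. This gives $f''(\theta_k)\ge0$.

(b) The function $f'$ has at most $2M$ zeros, counted with order. It has equally many upward and downward sign changes, say $p$ of each. Let $p'$ be the number of zeros with $f''=0$ that are not upward sign changes. Each of these has even order, or is a downward sign change of order at least three. Hence $2p+2p'\le2M$. Exactly $p+p'$ zeros have $f''\ge0$, and at most $p$ have $f''<0$.

(c) Suppose that $2M$ distinct phases $\phi_1,\dots,\phi_{2M}$ are occupied. Write $f'(\phi)=z^{-M}Q(z)$ with $z=e^{i\phi}$. The polynomial $Q$ has degree $2M$ and simple roots $z_a=e^{i\phi_a}$, and $f''(\phi_a)=iz_a^{1-M}Q'(z_a)$. By Lagrange interpolation, $\sum_az_a^l/Q'(z_a)=0$ for $0\le l\le2M-2$. Therefore
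\[
\sum_a\frac{e^{im\phi_a}}{f''(\phi_a)}=0,\qquad |m|\le M-1 .
\]
Take $v_k=1/(\mu_kf''(\theta_k))$. Then $\hat v_m=0$ for $1\le m<M$, so $\nabla^2E_\zeta\,v=(1/\mu_k)_k\ne0$. On the other hand, by (a),
\[
v^T\nabla^2E_\zeta\,v=\sum_k\frac1{\mu_k^2f''(\theta_k)}\le\sum_k\frac1{\mu_kf''(\theta_k)}=\sum_a\frac1{f''(\phi_a)}=0 .
\]
This is impossible for a positive semidefinite matrix.

Finally, if all $\mu_k\le n-1$, then (a) and (b) leave room for at most $M(n-1)+M=N$ agents. Equality requires $2M$ occupied phases, which we have excluded.
\end{IEEEproof}

Let $\lambda_0$ be the minimum of $n$ and of those $\mu_k$ for which $f''(\theta_k)\ge0$. For $1\le\lambda\le\lambda_0$, every term on the left of \eqref{id2} is nonpositive, by Lemma~\ref{lem:count}(a). Taking $c_m=b_mP_m$ for $m<M$ and $c_M=-\beta$, we get
\begin{equation}\label{key}
\sum_{m=1}^{M-1}b_m(N-\lambda m)|P_m|^2+T\le\beta\big(M^2n(n-\lambda)+\sigma^2\big),\qquad1\le\lambda\le\lambda_0 .
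\end{equation}

We also need the Fej\'er kernel
\[
F_M(\phi)=\sum_{|m|<M}\Big(1-\frac{|m|}M\Big)e^{im\phi}=\frac{1-\cos M\phi}{M(1-\cos\phi)} .
\]
Its Fourier expansion shows that, for every $\phi$,
\begin{equation}\label{fej0}
\Big|\sum_kF_M(\theta_k-\phi)-N\Big|\le2\sqrt M\,\sigma .
\end{equation}
Moreover $F_M(0)=M$ and $F_M(\phi)\ge(1-\cos M\phi)/(2M)$. Put $X=N-|P_M|$. Taking $\phi=\theta_j$ in \eqref{fej0} gives
\begin{equation}\label{fej}
M(\mu_j-n)+\frac X{2M}\le2\sqrt M\,\sigma\qquad\text{for every }j .
\end{equation}

\begin{lem}\label{lem:small}
If \eqref{G} holds and $0\le\tau\le1/(32B^2M^3)$, then $\sigma^2\le5\tau M^3$.
\end{lem}

\begin{IEEEproof}
If $f$ is constant, then $\sigma=0$, so assume that it is not. We first prove the rough bound
\begin{equation}\label{rough}
\sigma^2\le\frac{n^2}{16B^2M}.
\end{equation}

Suppose that the gains are nonincreasing. Use \eqref{key} with $\lambda=1$, together with Lemma~\ref{lem:pos}. For $m<M$ we have $N/2-m\ge n-1\ge n/2$, and also $\tau\le n/4$. Thus $\sigma^2\le4\tau M^2n$, which implies \eqref{rough} because $n\ge2$.

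Suppose instead that $n\ge4B^{3/2}M^2$. Coordinate vectors in \eqref{hess} give $f''(\theta_k)\ge-bBM^2/2$. At most $M$ agents have $f''(\theta_k)<0$. Hence
\[
-\tfrac12bBM^3\le\sum_kf''(\theta_k)\le-b\sigma^2+\beta M^2n .
\]
So $\sigma^2\le BM^3/2+\tau M^2n$. Each term is at most $n^2/(32B^2M)$, and \eqref{rough} follows again.

By \eqref{rough}, $|T|\le bB\sqrt M\sigma^3\le bn\sigma^2/4$. By \eqref{fej}, every multiplicity is at most $n+2\sigma/\sqrt M$. If $\lambda_0<n$, Lemma~\ref{lem:count} therefore gives
\[
N\le\lambda_0+(M-1)\big(n+2\sigma/\sqrt M\big)+M .
\]
In all cases, then, $n-\lambda_0\le M+2\sqrt M\sigma$. Now use \eqref{key} with $\lambda=\lambda_0$. Since $N-\lambda_0m\ge n$ and $\tau\le n/4$, we find
\[
\sigma^2\le2\tau M^2\big(M+2\sqrt M\sigma\big)\le2\tau M^3+\tfrac12\sigma^2+8\tau^2M^5 .
\]
As $16\tau M^2\le1$, the lemma follows.
\end{IEEEproof}

\subsection{Achieving Equal Clusters}

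\begin{thm}\label{thm:land}
Assume \eqref{G} and $0<|\zeta|<\beta_*$. Then every second-order critical point of $E_\zeta$ is an $(M,N)$-pattern with $e^{iM\theta_k}=\zeta/|\zeta|$ for all $k$. The Hessian of $E_\zeta$ is positive definite at these points.
\end{thm}

\begin{IEEEproof}
Again take $\zeta=\beta>0$. At the stated patterns $f''(\theta_k)=\beta M$, so the last assertion follows from \eqref{hess}.

\emph{Case $M\ge3$.} The first- and second-order conditions along a common rotation of the phases show that $P_M$ is real and nonnegative. Hence $X=\sum_k(1-\cos M\theta_k)$. Write $\theta_k=\vartheta_k+\delta_k$, where $\vartheta_k$ is a multiple of $2\pi/M$, called a vertex, and $|\delta_k|\le\pi/M$. Let $s^2=\sum_k\delta_k^2$.

Lemma~\ref{lem:count}(c) with \eqref{fej}, and the inequality $1-\cos\phi\ge\phi^2/5$ on $[-\pi,\pi]$, give
\begin{equation}\label{Xs}
X\le4M^{3/2}\sigma,\qquad s^2\le5X/M^2 .
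\end{equation}
By Lemma~\ref{lem:small} and \eqref{betastar}, $\sigma\le10^{-4}B^{-2}M^{-11/2}$. Thus $s^2\le1/(500B^2M^6)$, and
\begin{equation}\label{ssmall}
20BM^3s<1 .
\end{equation}

Let $N_\vartheta$ be the number of agents with $\vartheta_k=\vartheta$. The kernel $F_M$ vanishes at the nonzero vertices, $F_M'$ vanishes at all vertices, and $|F_M''|\le M^3$. Taylor's formula and \eqref{fej0} yield
\[
M|N_\vartheta-n|\le2\sqrt M\sigma+\tfrac12M^3s^2<1 .
\]
So each vertex has exactly $n$ agents. It follows that $\sum_ke^{im\vartheta_k}=0$ for $1\le m<M$, and therefore
\begin{equation}\label{lower}
\sum_k\big(f(\theta_k)-f(\vartheta_k)\big)=\sum_{m=1}^{M-1}\frac{b_m}m|P_m|^2+\frac\beta MX\ge\frac{b\sigma^2+\beta X}M .
\end{equation}

We now bound the same sum from above. Let $D=\max|f'''|$, so that $D\le bBM^{5/2}\sigma+\beta M^2$. For each vertex $\vartheta$, the interval $[\vartheta-s,\vartheta+s]$ contains at least two agents. It therefore contains a point with $f''\ge0$: use Lemma~\ref{lem:count}(a) if the two phases coincide, and Rolle's theorem if they do not. Hence $f''\ge-2sD$ on the interval. Expanding about the critical point $\theta_k$ gives $f(\theta_k)-f(\vartheta_k)\le sD\delta_k^2$. By \eqref{Xs}, the left side of \eqref{lower} is at most
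\[
Ds^3\le\frac{5sDX}{M^2}\le20sbBM^2\sigma^2+5s\beta X\le20BM^3s\,\frac{b\sigma^2+\beta X}M .
\]
With \eqref{ssmall} and \eqref{lower}, this forces $\sigma=X=0$.

\emph{Case $M=2$.} Here $0<\tau<1$ and $T=0$, so \eqref{key} reads
\begin{equation}\label{key2}
(2n-\lambda_0-\tau)|P_1|^2\le4\tau n(n-\lambda_0).
\end{equation}
If $\lambda_0=n$, then $P_1=0$ and $f'(\phi)=\beta\sin2\phi$. All phases lie in $\{0,\pi,\pm\pi/2\}$, and opposite phases hold equally many agents. Each of $\pm\pi/2$ holds at most one agent, so $0$ and $\pi$ are occupied. By Lemma~\ref{lem:count}(c), $\pm\pi/2$ are then empty, and $\theta$ is the required pattern.

Suppose that $\lambda_0<n$. Since $\lambda_0+2<2n$, Lemma~\ref{lem:count} shows that exactly two occupied phases have $f''\ge0$ and that at most one agent lies elsewhere. If none does, then $|P_1|\ge2(n-\lambda_0)$, and \eqref{key2} gives $n-\lambda_0\le\tau<1$, a contradiction.

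So there are three occupied phases, which we label $\theta_1,\theta_2,\theta_3$. They satisfy $f''(\theta_1),f''(\theta_2)\ge0>f''(\theta_3)$ and $\mu_3=1$. As $\mu_1+\mu_2$ is odd, $\mu_1\ne\mu_2$. Write $P_1=2\tau(p+iq)$. The symmetries $\theta\mapsto-\theta$ and $\theta\mapsto\pi-\theta$ let us assume $p,q\ge0$. With $e^{i\phi}=x+iy$,
\[
f'=2\beta(xy-py+qx),\qquad f''=2\beta\big(x(x-p)-y(y+q)\big).
\]
Write also $e^{i\theta_k}=x_k+iy_k$.

If $q=0$, every zero of $f'$ with $y\ne0$ has $x=p$ and $f''<0$. Then $\{\theta_1,\theta_2\}=\{0,\pi\}$ and $\im P_1=y_3\ne0$, a contradiction. So $q>0$. Now no zero of $f'$ has $y=0$, and a zero with $y>0$ has $x=py/(y+q)\in[0,p]$ and $f''<0$. Hence $y_1,y_2<0$, and $\im P_1>0$ gives $y_3>\mu_2|y_2|$.

If $p=0$, the zeros with $y<0$ are $-i$ and the points with $y=-q$. There are at least two such zeros, so $q<1$ and $f''<0$ at $-i$. Thus $x_1=-x_2\ne0$ and $x_3=0$. This gives $\re P_1\ne0$, a contradiction. So $p>0$.

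In the lower half circle, the zeros of $f'$ now solve $p/x+q/|y|=1$. As a function of $\phi$, the left side is strictly monotone in the third quadrant and strictly convex in the fourth. Two zeros in the fourth quadrant would be simple, with opposite signs of $f''$. We may therefore assume $x_1<0<x_2$. Then $|y_1|<q<|y_2|$, and
\[
0<x_3<p<x_2<|x_1|,\qquad \re P_1=\mu_2x_2-\mu_1|x_1|+x_3 .
\]
If $\mu_1>\mu_2$, this makes $\re P_1$ negative, which is false. Hence $\mu_2\ge\mu_1+1\ge2$. From $y_3>\mu_2|y_2|$ we get
\[
p-x_3=\frac{qx_3}{y_3}\le\frac{qx_2}{2|y_2|}=\frac{x_2-p}2,\qquad
1-x_3=\frac{y_3^2}{1+x_3}\ge\mu_2^2(1-x_2).
\]
The first inequality says that $p-x_3\le(x_2-x_3)/3$. Using $\mu_1|x_1|\le\mu_2-1$, we conclude that
\[
\re P_1-2p\ge(1-x_3)-\mu_2(1-x_2)-\tfrac23(x_2-x_3)\ge\tfrac13(\mu_2-1)(\mu_2-2)(1-x_2)\ge0 .
\]
This contradicts $\re P_1=2\tau p<2p$.
\end{IEEEproof}

\section{Motion on a Common Circle}
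From now on, $x_k$ and $y_k$ denote the real and imaginary parts of the error $e_k$ in \eqref{errors}. Thus $x_k=\langle r_k-c_d,e^{i\theta_k}\rangle$. All our closed loops have the form
\begin{equation}\label{loop}
\begin{aligned}
\dot e_k&=-\rho\nu_k-i(\Omega+\nu_k)e_k, &\dot\psi&=\nu,\\
\dot\nu&=-\gamma\nu+\kappa x-\nabla_\psi U(\psi,w)+\varphi(\psi,\chi),\qquad&
\dot w&=-\Gamma\nabla_wU,\qquad\dot\chi=-\Gamma'\chi .
\end{aligned}
\end{equation}
Here $w$ and $\chi$ lie in Euclidean spaces, and $\Gamma,\Gamma'$ are constant symmetric positive definite matrices. The potential $U$ is real analytic with compact sublevel sets, and $\varphi$ is smooth with $|\varphi|\le C|\chi|$. For the static law \eqref{law}, the variables $w,\chi$ and the term $\varphi$ are absent. Let $\xi$ denote the whole state, and put
\[
R_0^2=|\nu|^2+|\nabla_wU|^2+|\chi|^2,\qquad R^2=R_0^2+|e|^2+|\nabla_\psi U|^2 .
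\]

We use two standard theorems. The first is the \L ojasiewicz inequality \cite{Loj63}: if $H$ is real analytic near $\xi^*$, then $|H-H(\xi^*)|^{1-\alpha}\le C|\nabla H|$ near $\xi^*$, for some $\alpha\in(0,\frac12]$. The second is the center-stable manifold theorem \cite{Shub87}. It implies that if the Jacobian of a smooth vector field at an equilibrium has an eigenvalue with positive real part, then the states whose forward orbits remain in some fixed neighborhood of that equilibrium form a null set.

\begin{lem}\label{lem:dyn}
System \eqref{loop} has the following properties.
\begin{enumerate}
\item[(a)] Every trajectory converges to a point with $R=0$, and $\int_0^\infty R\,dt<\infty$.
\item[(b)] For almost every initial state, the limit of $(\psi,w)$ is a second-order critical point of $U$.
\item[(c)] Convergence is exponential if $|U-U^*|\le C|\nabla U|^2$ near the limit, where $U^*$ is the limiting value of $U$.
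\end{enumerate}
\end{lem}

\begin{IEEEproof}
(a) Take the composite potential function
\begin{equation}\label{V}
V=\frac\kappa{2\rho}|e|^2+\frac12|\nu|^2+U+C_0|\chi|^2 .
\end{equation}
For large $C_0$,
\[
\dot V=-\gamma|\nu|^2+\nu^T\varphi-\nabla_wU^T\Gamma\nabla_wU-2C_0\chi^T\Gamma'\chi\le-R_0^2/C .
\]
We work in a fixed sublevel set of $V$, which is compact and forward invariant. Put $a=\kappa x-\nabla_\psi U$. Up to terms $O(R_0)$, we have $\dot\nu=a$, $\dot a=\kappa\Omega y$, $\dot x=\Omega y$ and $\dot y=-\Omega x$. Hence
\[
Y=-\nu^Ta-\frac\kappa{2\Omega}a^Ty+\frac{\kappa^2}{4\Omega}x^Ty
\quad\text{satisfies}\quad
\dot Y\le-\frac12|a|^2-\frac{\kappa^2}8|x|^2-\frac{\kappa^2}4|y|^2+CR_0R .
\]
For each small $\delta>0$, the analytic function $H=V+\delta Y$ therefore obeys
\begin{equation}\label{strict}
\dot H\le-R^2/C,\qquad|\nabla H|+|\dot\xi|\le CR .
\end{equation}

Let $\xi^*$ be a limit point of a trajectory. Then $R(\xi^*)=0$, and $H-H(\xi^*)$ decreases to zero. If it reaches zero, the trajectory is stationary. Otherwise, near $\xi^*$, \eqref{strict} and the \L ojasiewicz inequality give
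\[
R+|\dot\xi|\le-C\frac{d}{dt}\big(H-H(\xi^*)\big)^\alpha .
\]
Once the trajectory is close enough to $\xi^*$, this bound on its length keeps it in the neighborhood where the bound holds. So it converges to $\xi^*$, and for large $t$,
\begin{equation}\label{tail}
|\xi(t)-\xi^*|+\int_t^\infty R\le C\big(H(\xi(t))-H(\xi^*)\big)^\alpha .
\end{equation}

(b) Let $\xi^*$ be an equilibrium at which $\nabla^2U$ has a negative direction, and let $J$ be the Jacobian there. For small $\delta$, the matrix $S=\nabla^2H(\xi^*)$ also has a negative direction. By \eqref{strict}, $\dot H\le-|\nabla H|^2/C$ near $\xi^*$. Comparing quadratic terms gives $v^TSJv\le-|Sv|^2/C$. Also $|v^TSv|\le C|Sv|^2$, since $S$ is symmetric. Along $\dot v=Jv$, a negative value of $v^TSv$ therefore grows exponentially in modulus. So $J$ has an eigenvalue with positive real part.

Cover all such equilibria by countably many neighborhoods from the center-stable manifold theorem. A trajectory converging to one of them lies, at some integer time, in one of countably many null sets. The flow maps are diffeomorphisms onto their images, so the corresponding initial states form a null set.

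(c) In this case $H-H(\xi^*)\le CR^2$ near $\xi^*$. By \eqref{strict}, $H-H(\xi^*)$ decays exponentially, and \eqref{tail} finishes the proof.
\end{IEEEproof}

\begin{remark}\label{rem:trap}
For the static law, $U$ is invariant under common rotations. If $\psi^*$ is a strict local minimum of $U$ modulo rotation, then $\dot V\le0$ makes its rotation orbit Lyapunov stable. If $\psi^*$ is not an $(M,N)$-pattern, a nonempty open set of initial states therefore fails to converge to one.
\end{remark}

\section{Symmetric Balanced Patterns With All-to-All Communication}
On the complete graph, the law \eqref{law} gives \eqref{loop} with $U=W$, where
\begin{equation}\label{W}
W=\sum_{m=1}^{M-1}\frac{b_m}{2m}|P_m|^2+\frac\varepsilon{2M}\big(N^2-|P_M|^2\big)\ge0 .
\end{equation}
Here $P_m$ and $\hat v_m$ are evaluated at $\psi$. At a given $\psi$, set $\zeta=\varepsilon P_M(\psi)$ and let $f_\psi$ be the polynomial \eqref{f}. At that point,
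\begin{equation}\label{compare}
\nabla W=\nabla E_\zeta=\big(f_\psi'(\psi_k)\big)_k,\qquad
v^T\nabla^2W\,v=v^T\nabla^2E_\zeta\,v-\varepsilon M|\hat v_M|^2 .
\end{equation}
Theorem~\ref{thm:land} thus applies where $P_M\ne0$. A separate argument is needed for the zeros of
\[
\Sigma=\Big(\sum_{m=1}^M|P_m|^2\Big)^{1/2}.
\]
These are critical points of $W$ at which the Hessian may be positive semidefinite, so Lemma~\ref{lem:dyn}(b) does not discard them.

\begin{lem}\label{lem:deg}
For the law \eqref{law} on the complete graph, with any positive gains, the initial states for which $\Sigma\to0$ form a null set.
\end{lem}

\begin{IEEEproof}
By Lemma~\ref{lem:dyn}, it suffices to consider trajectories converging to an equilibrium $\xi^*$ whose phases $\psi^*$ satisfy $\Sigma=0$ and $\nabla^2W\succeq0$. Note that $f_{\psi^*}\equiv0$.

Let $\mathcal C$ be the set of pairs $j<k$ with $\psi_j^*=\psi_k^*$. This set is not empty. Otherwise we could choose a real $v\ne0$, supported on $2M$ agents, that solves the $2M-1$ real equations $\hat v_0=\dots=\hat v_{M-1}=0$. The Vandermonde determinant gives $\hat v_M\ne0$, and then $v^T\nabla^2Wv<0$.

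\emph{Step 1: the difference of two agents.} For $(j,k)\in\mathcal C$ and states near $\xi^*$, put $\delta=\psi_j-\psi_k$, viewed as a small real number, and
\[
\eta=(x_j-x_k,\;y_j-y_k,\;\nu_j-\nu_k),\qquad
p=\delta+\frac{\eta_3+\kappa\rho\eta_2}\gamma,\qquad
a=\int_0^1f_\psi''(\psi_k+s\delta)\,ds .
\]
Then $a=O(\Sigma)$, $\dot a=O(R)$, and $a\delta=f_\psi'(\psi_j)-f_\psi'(\psi_k)=O(R)$. Subtract the equations of the two agents. The vector $Z=(\eta,p)$ solves $\dot Z=\mathcal A(\xi)Z$ with a smooth matrix $\mathcal A$, and
\begin{equation}\label{pair}
\dot\eta=A\eta+O\big((\Sigma+R)|Z|\big),\qquad
\dot p=-\frac a\gamma p+O\big(\Sigma|\eta|+R|Z|\big),\qquad
A=\begin{pmatrix}0&\Omega&-\rho\\-\Omega&0&0\\\kappa&0&-\gamma\end{pmatrix}.
\end{equation}
The characteristic polynomial of $A$ is $s^3+\gamma s^2+(\Omega^2+\kappa\rho)s+\gamma\Omega^2$, which is Hurwitz. Choose $\ell>0$ and an inner product on $\mathbb R^3$ such that $\eta\cdot A\eta\le-3\ell|\eta|^2$.

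\emph{Step 2: near $\xi^*$,}
\begin{equation}\label{obs}
\Sigma^2\le C\Big(R^2+\sum_{\mathcal C}a^2\Big).
\end{equation}
The numbers $f_\psi'(\psi_k)$ and $a$ are linear in the coefficients of $f_\psi$, whose norm is comparable to $\Sigma$. By continuity, it suffices to show that this linear map is injective when the nodes are $\psi^*$.

Let $\psi^*$ have $l_1$ phases of multiplicity one and $l_2\ge1$ repeated phases. For a nonzero element $f$ of the kernel, $f'$ has at least $l_1+2l_2$ zeros counted with order. So $l_1+2l_2\le2M$. Since $\Sigma(\psi^*)=0$, we have $\sum_kF_{M+1}(\psi_k^*-\psi_j^*)=N$ for each $j$, and every multiplicity is at most $N/(M+1)$. Thus $N\le l_1+l_2N/(M+1)$, and
\[
2M(M+1-l_2)\le N(M+1-l_2)\le(M+1)l_1\le2(M+1)(M-l_2).
\]
This gives $l_2\le0$, a contradiction.

\emph{Step 3: along any trajectory converging to $\xi^*$, some pair in $\mathcal C$ has $Z=O(e^{-2\ell t})$.} Shift time so that $\Sigma+R$ is small for $t\ge0$. By \eqref{pair}, the cone $|\eta|\le|p|$ is forward invariant. If $Z$ vanishes, or if it stays outside the cone, the claim follows from \eqref{pair}. Suppose therefore, after another shift of time, that every pair in $\mathcal C$ satisfies $|\eta|\le|p|$ and $0<|p|<1$ for all $t\ge0$.

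Put $I(t)=1+\int_0^t\Sigma^2$ and, for each pair, $\Lambda(t)=\int_0^ta$. The ratio $q=|\eta|/|p|$ satisfies $\dot q\le-2\ell q+C(\Sigma+R)$ almost everywhere. Since $R$ is bounded and integrable, $\int_0^tq^2\le CI(t)$. Dividing the equation for $p$ by $p$ and integrating gives
\begin{equation}\label{logp}
\Lambda=-\gamma\log|p|+O(I).
\end{equation}
In particular, $\Lambda\ge-CI$.

Apply \eqref{id1} to $f_\psi$. Its right side is $O(\Sigma^2)$. A pair outside $\mathcal C$ contributes $O(R)$ to the left side. A pair in $\mathcal C$ contributes $a\delta\cot(\delta/2)=2a+O(R)$. Integration gives $\sum_{\mathcal C}\Lambda=O(I)$, and hence $|\Lambda|\le CI$ for every pair.

Since $I$ is nondecreasing, integration by parts now yields
\[
\int_{t_0}^ta^2=\big[a\Lambda\big]_{t_0}^t-\int_{t_0}^t\Lambda\dot a
\le CI(t)\Big(\sup_{[t_0,\infty)}|a|+\int_{t_0}^\infty R\Big).
\]
The last bracket tends to zero as $t_0\to\infty$. For large $t_0$, \eqref{obs} gives $I(t)\le I(t_0)+C+\frac12I(t)$. So $I$ is bounded, and by \eqref{logp} so is $\log|p|$. This contradicts $p\to0$.

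\emph{Step 4: exponential merging occurs only on a null set.} Let $\mathcal B$ be a closed ball of small radius $\varrho$ about $\xi^*$, in which phases that are distinct at $\xi^*$ remain distinct. Fix $(j,k)\in\mathcal C$. Let $\mathcal S$ be the closed set of states whose forward orbits remain in $\mathcal B$ and satisfy $|Z(t)|\le\varrho e^{-\ell t}$ for all $t\ge0$. We show that $\mathcal S$ is null. The constants below do not depend on $\varrho$.

Diagonalize $\nabla^2W(\psi^*)$. Each of its eigenvalues $\lambda\ge0$ contributes the factor
\[
(s^2+\gamma s+\lambda)(s^2+\Omega^2)+\kappa\rho s^2
\]
to the characteristic polynomial of the Jacobian at $\xi^*$. This factor has no root with $\re s>0$, because there $s+\gamma+\lambda/s+\kappa\rho s/(s^2+\Omega^2)$ has positive real part. For small $\varrho$, two trajectories $\xi,\xi'$ starting in $\mathcal S$ therefore satisfy
\[
|\xi(t)-\xi'(t)|\le CD_0e^{\ell t/2},\qquad D_0=|\xi(0)-\xi'(0)| .
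\]

Let $\Delta=Z-Z'$ and $D_1=\sup_te^{\ell t/2}|\Delta(t)|<\infty$. As $\mathcal A(\xi^*)=\operatorname{diag}(A,0)$,
\[
\dot\Delta=\mathcal A(\xi)\Delta+\big(\mathcal A(\xi)-\mathcal A(\xi')\big)Z'
=\operatorname{diag}(A,0)\Delta+O\big(\varrho(D_0+D_1)e^{-\ell t/2}\big).
\]
Integrate the $\eta$-component forward from $0$ and the $p$-component backward from $\infty$. We obtain
\[
D_1\le CD_0+C\varrho(D_0+D_1),\qquad|p(0)-p'(0)|\le C\varrho(D_0+D_1).
\]
For small $\varrho$, it follows that $|p(0)-p'(0)|\le D_0/2$. If the two initial states differ only in $\psi_j$, then $|p(0)-p'(0)|=D_0$, so $D_0=0$. Every line parallel to the $\psi_j$-axis thus meets $\mathcal S$ at most once, and $\mathcal S$ is null by Fubini's theorem.

The interiors of countably many balls $\mathcal B$ cover all the equilibria under consideration. By Step~3, a trajectory converging to one of these equilibria lies in one of the associated sets $\mathcal S$ at some integer time. The lemma follows.
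\end{IEEEproof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $N=Mn$ with $M,n\ge2$, and let $\mathcal G$ be complete. Consider \eqref{model} with the control law \eqref{law}. Let $\gamma,\kappa>0$ be arbitrary, let the positive gains $b_m$ satisfy \eqref{G}, and let $0<N\varepsilon<\beta_*$. Then every trajectory converges to a circular formation with center $c_d$ and radius $\rho$. For almost every initial state, the limiting phases form an $(M,N)$-pattern and the convergence is exponential.
\end{thm}

\begin{IEEEproof}
The first assertion is Lemma~\ref{lem:dyn}(a). By Lemmas~\ref{lem:dyn}(b) and~\ref{lem:deg}, for almost every initial state the limit $\psi^*$ is a second-order critical point of $W$ with $\Sigma\ne0$. By \eqref{compare}, it is also a second-order critical point of $E_\zeta$ for $\zeta=\varepsilon P_M(\psi^*)$.

If $\zeta=0$, Lemma~\ref{lem:small} with $\tau=0$ gives $\sigma=0$, and hence $\Sigma=0$, which is excluded. Therefore $0<|\zeta|\le N\varepsilon<\beta_*$, and $\psi^*$ is an $(M,N)$-pattern by Theorem~\ref{thm:land}.

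At a pattern, \eqref{hess} and \eqref{compare} give
\[
v^T\nabla^2W\,v\ge\varepsilon M\Big(N|v|^2-\Big(\sum_kv_k\Big)^2\Big).
\]
So $W$ has a nondegenerate minimum modulo rotation, and Lemma~\ref{lem:dyn}(c) applies.
\end{IEEEproof}

The exceptional set is never empty, since agents with identical initial states stay together. The restriction on $\varepsilon$ cannot be dropped either.

\begin{thm}\label{thm:sharp}
Let $\mathcal G$ be complete, and let the gains in \eqref{law} be positive. In each of the following cases, a nonempty open set of initial states fails to converge to an $(M,N)$-pattern:
\begin{enumerate}
\item[(a)] $M=2$ and $N\varepsilon>b_1$;
\item[(b)] $M\ge2$ and $(N-1)\varepsilon>M\sum_{m=1}^{M-1}b_m/m$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Let $\psi^0$ be obtained from a pattern by moving one agent to another cluster.

(a) We may place $n+1$ agents at $0$ and $n-1$ at $\pi$. This is a critical point of $W$, with $f''_{\psi^0}(0)=2(N\varepsilon-b_1)>0$ and $f''_{\psi^0}(\pi)=2(N\varepsilon+b_1)>0$. Write $v=v'+v''$, where $v'$ has zero sum on each cluster and $v''$ takes constant values $v_+$ and $v_-$ on the two clusters. Then
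\[
v^T\nabla^2W\,v=\sum_kf''_{\psi^0}(\psi^0_k)(v'_k)^2+(n^2-1)(b_1+2\varepsilon)(v_+-v_-)^2 .
\]
Thus $\psi^0$ is a strict local minimum modulo rotation, and Remark~\ref{rem:trap} applies.

(b) At $\psi^0$ we have $|P_M|=N$ and $|P_m|\le2$ for $1\le m<M$. Hence
\[
W(\psi^0)\le2\sum_{m=1}^{M-1}\frac{b_m}m<\frac{2\varepsilon(N-1)}M .
\]
If $e^{iM\psi_j}=-e^{iM\psi_k}$ for some pair, then $|P_M|\le N-2$ and $W\ge2\varepsilon(N-1)/M$. Since $W\le V$ and $\dot V\le0$, this never happens on trajectories starting near $(e,\psi,\nu)=(0,\psi^0,0)$. Along them, the multiple of $2\pi/M$ nearest to each $\psi_j-\psi_k$ never changes. A limiting pattern would have $n+1$ agents in one cluster, which is impossible.
\end{IEEEproof}

{\it Example 1:} Take six agents with all-to-all communication and $M=2$. If $0<\varepsilon<b_1/6$, almost every initial state leads to two opposite clusters of three agents. If $\varepsilon>b_1/6$, opposite clusters of four and two agents are stable as well.

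\begin{remark}
The splay state $M=N$ is simpler and needs no attractive harmonic. Use only $L=\lfloor N/2\rfloor$ harmonics, with $b_1\ge\dots\ge b_L>0$. At a second-order critical point, \eqref{id2} with $\lambda=1$ gives $\sum_mb_m(N-m)|P_m|^2+T\le0$. By Lemma~\ref{lem:pos}, $P_m=0$ for $1\le m<N/2$. Then $T=0$, and so $P_L=0$ too. Newton's identities and the conjugate symmetry of its coefficients show that $\prod_k(z-e^{i\psi_k})$ has the form $z^N-c$. Hence $\psi$ is a splay state. There the Hessian $\sum_mmb_m|\hat v_m|^2$ vanishes only on constant vectors, and Lemma~\ref{lem:dyn} gives almost global exponential convergence.
\end{remark}

\section{Achieving Patterns Under Limited Communication}
Theorem~\ref{thm:main} does not extend to all connected circulant graphs, whatever the gains.

\begin{thm}\label{thm:bip}
Let $\mathcal G$ be connected and bipartite, and let $M\ge3$. For all positive gains in \eqref{law}, a nonempty open set of initial states fails to converge to an $(M,N)$-pattern.
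\end{thm}

\begin{IEEEproof}
The closed loop is \eqref{loop} with $U=\sum\Phi(\psi_j-\psi_k)$, summed over the edges, where
\[
\Phi(\phi)=\sum_{m=1}^{M-1}\frac{b_m}m\cos m\phi-\frac\varepsilon M\cos M\phi .
\]
This function is even and has finitely many minimizers. Place one side of the bipartition at $0$ and the other at a minimizer of $\Phi$. Every edge term is then minimal. Since $\mathcal G$ is connected, this global minimum of $U$ is isolated modulo rotation. It has at most two distinct phases, so Remark~\ref{rem:trap} applies.
\end{IEEEproof}

{\it Example 2:} The ring of six agents simulated in \cite{JG16} is circulant and bipartite. No gains in \eqref{law} make the $(3,6)$-patterns almost globally attractive on it.

To handle every connected graph, give agent $k$ the complex variables $q_{k1},\dots,q_{k,M-1}$ and $z_k$, which it shares with its neighbors. With $g(z)=z/\sqrt{1+|z|^2}$, define
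\begin{equation}\label{dyn}
\begin{aligned}
s_{km}&=e^{im\theta_k}-\sum_{j\in\mathcal N_k}(q_{km}-q_{jm}),\qquad
\dot q_{km}=im\Omega q_{km}+s_{km},\\
\dot z_k&=iM\Omega z_k-\sum_{j\in\mathcal N_k}(z_k-z_j),\\
u_k&=u_k^0-\sum_{m=1}^{M-1}b_m\langle s_{km},ie^{im\theta_k}\rangle+\varepsilon\langle g(z_k),ie^{iM\theta_k}\rangle .
\end{aligned}
\end{equation}
The variable $s_{km}$ estimates $P_m/N$, and the $z_k$ agree on an orientation for the pattern. All agents use the same law, and no special initialization is required.

\begin{thm}\label{thm:graph}
Let $N=Mn$ with $M,n\ge2$, and let $\mathcal G$ be any connected undirected graph. Consider \eqref{model} with the control law \eqref{dyn}, where the gains are as in Theorem~\ref{thm:main}. Then every trajectory converges to a circular formation with center $c_d$ and radius $\rho$. For almost every initial state $(r,\theta,\omega,q,z)$, the limiting phases form an $(M,N)$-pattern, the convergence is exponential, and $q$ and $z$ remain bounded.
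\end{thm}

\begin{IEEEproof}
Let $\tilde q_m=e^{-im\Omega t}(q_{km})_k$ and $\tilde z=e^{-iM\Omega t}z$. The vectors $w_m=\mathcal L\tilde q_m$ have zero sum, and
\[
\dot{\tilde q}_m=e^{im\psi}-w_m,\qquad\dot w_m=\mathcal L(e^{im\psi}-w_m),\qquad\dot{\tilde z}=-\mathcal L\tilde z ,
\]
where $e^{im\psi}=(e^{im\psi_k})_k$. The mean $z_0$ of $\tilde z$ is constant. Fix its value, and put $\chi=(\tilde z_k-z_0)_k$ and $\zeta=N\varepsilon g(z_0)$. For zero-sum vectors $w_m$, define
\[
U(\psi,w)=\sum_{m=1}^{M-1}\frac{b_m}{2m}\|e^{im\psi}-w_m\|^2-\frac1{NM}\langle\zeta,P_M\rangle .
\]
The closed loop is \eqref{loop} with $\Gamma=\operatorname{diag}\big((m/b_m)\mathcal L\big)$ and $\Gamma'=\mathcal L$, both acting on zero-sum vectors, and with
\[
\varphi_k=\varepsilon\langle g(z_0+\chi_k)-g(z_0),ie^{iM\psi_k}\rangle .
\]
Since $g$ is globally Lipschitz, Lemma~\ref{lem:dyn} applies and gives the first assertion.

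In the coordinates $w_m'=w_m-e^{im\psi}+(P_m/N)\mathbf 1$, the potential separates:
\[
U=\frac1NE_\zeta(\psi)+\sum_{m=1}^{M-1}\frac{b_m}{2m}\|w_m'\|^2 .
\]
If $z_0\ne0$, then $0<|\zeta|<\beta_*$. By Theorem~\ref{thm:land}, every second-order critical point of $U$ is then a nondegenerate minimum at which $\psi$ is an $(M,N)$-pattern and $w'=0$. By Lemma~\ref{lem:dyn}, almost every $(e,\psi,\nu,w,\chi)$ converges exponentially to such a point.

The map $\tilde q\mapsto w$ is linear and onto, and $\{z_0=0\}$ is null. The exceptional set of initial states is Borel, so it is null by Fubini's theorem. Outside it, $\dot{\tilde q}_m=(P_m/N)\mathbf 1-w_m'$ decays exponentially, and $q$ is bounded. The vector $z$ is always bounded.
\end{IEEEproof}

\begin{remark}
The gains do not depend on the graph. With nonincreasing $b_m$, choosing them requires only $M$ and an upper bound on $N$. As in \cite{JG16}, the agents in one cluster approach the same planar position, and collisions are not modeled.
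\end{remark}

\section{Conclusions}
For $1<M<N$ and under condition \eqref{G}, the harmonic control law on the complete graph sorts identical agents into $M$ equal clusters from almost every initial state, provided $0<N\varepsilon<\beta_*$. This bound on $\varepsilon$ has the best possible order in $N$, and it is the exact threshold for two clusters. Auxiliary variables extend the convergence result to every connected undirected graph. The exact threshold for $M\ge3$ remains open, as does the question of whether \eqref{G} is needed.

\end{document}
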